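# A Telescoping Proof of the Optimal Sampling Gap for Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an adaptive policy may use only a random sample of the ground set, and every item lies in the sample with probability at least $r$. Tang and Yuan proved that, for policywise submodular utilities over independence systems, the worst-case loss is a factor of exactly $1/r$. We give a short direct proof. Credit each item with its expected contribution to the optimal policy on the full ground set. One telescoping sum shows that every fixed subset admits a policy that gains at least the total credit of its items. The sampling bound then follows from linearity of expectation.

## 1. Introduction

In adaptive optimization, items are selected one at a time, and each selection reveals information that can guide later choices. When the ground set is large, one can save computation by first discarding a random part of it. The price of doing so is the subject of the *sampling gap* question:

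*If every item is kept with probability at least $r$, by what factor can the expected value of the best policy fall?*

Tang and Yuan (2022) showed that the answer is $1/r$ for *policywise submodular* utilities. Their theorem allows any downward-closed constraint, non-monotone utilities, correlated states and correlated sampling.

Their proof, the only one we know of at this generality, is an induction on the rank of the constraint, supported by five lemmas. Each step forms a new instance, with a residual utility, a conditioned prior and a contracted constraint. This instance must be shown to have smaller rank and to remain policywise submodular. The random sample is carried through the induction with all inclusion probabilities equal, and a further step passes to probabilities of at least $r$.

**Overview of Results.** We prove the same theorem from a statement in which nothing is sampled. Let $w_e$ be the expected utility that the optimal policy on the full ground set gains by selecting $e$. These numbers add up to the optimal gain. We show that for *every* set $T$, the best policy confined to $T$ gains at least $\sum_{e\in T}w_e$.

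The idea is to run the full optimal policy while tracking how much could still be gained from $T$ alone. This quantity is nonnegative. Selecting an item outside $T$ cannot raise it. Selecting an item of $T$ lowers it, in expectation, by at least the utility gained. Its initial value therefore pays for everything the policy gains from items of $T$.

The proof consists of one lemma and one sum. It needs no induction over instances, no closure of the function class under conditioning, and no reduction to equal inclusion probabilities. It also shows why correlations in the sample are harmless: the lower bound is additive in $T$.

## 2. Related Works

The adaptive framework is due to Golovin and Krause (2011). Policywise submodularity, the value $1/r$ and the example attaining it are due to Tang and Yuan (2022). They credit Fujii and Kashima (2016) with a similar bound under the stronger assumption of policy-adaptive submodularity. Their induction removes the root of an optimal decision tree, as does the adaptivity gap proof of Bradac et al. (2019). The two cases of our Lemma 1 correspond to the two branches of the policy that Tang and Yuan build at that root. Our contribution is to read these cases as one inequality for a potential attached to a fixed set, and to sum it into an additive bound.

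The tools are classical. Summing a one-step inequality for a value function is the usual verification argument of dynamic programming (Puterman 1994). Our weights are an adaptive version of the marginal vectors of Edmonds (1970). Lehmann et al. (2006) used such vectors to write monotone submodular functions as maxima of additive functions. Feige (2009) related such representations to fractional covers by linear programming duality. That duality would also yield the existence of suitable weights *from* the Tang–Yuan theorem, whereas we write the weights down and deduce the theorem. For ordinary submodular set functions, the corresponding sampling inequality appears in Feige et al. (2011). Our proof does not invoke any of these results.

## 3. Preliminaries

We use the model of Tang and Yuan (2022).

### 3.1. Independence System

Let $V$ be a set of $n$ items. An *independence system* is a family $\mathcal I\subseteq 2^V$ that contains $\emptyset$ and is closed under taking subsets. For $S\in\mathcal I$ and $R\subseteq V\setminus S$, the feasible ways to extend $S$ by items of $R$ form the family
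$$\mathcal I^R_S=\{A\subseteq R : A\cup S\in\mathcal I\}.$$

### 3.2. Items and States

The states of the items are given by a random map $\Phi:V\to O$ with an arbitrary probability mass function $p$. A *partial realization* $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$ of $V$. We write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations with $\Pr[\Phi\sim\psi]>0$ are considered. The law of $\Phi$ given $\Phi\sim\psi$ is written $p(\cdot\mid\psi)$.

### 3.3. Policies

At each step, a *policy* either stops or selects a new item and sees its state. Its decisions depend on the states seen so far, and possibly on private randomness independent of $\Phi$. Let $V(\pi,\Phi)$ be the set selected by a policy $\pi$. For a family $\mathcal J\subseteq 2^V$, the policy is *$\mathcal J$-restricted* if $V(\pi,\phi)\in\mathcal J$ whenever $p(\phi)>0$.

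The utility is a function $f:2^V\times O^V\to\mathbb R$ such that each $f(S,\Phi)$ is integrable. Put $f(\emptyset)=\mathbb E[f(\emptyset,\Phi)]$ and $f_{avg}(\pi)=\mathbb E[f(V(\pi,\Phi),\Phi)]$. For $\psi$ with domain $S$, define
$$
\begin{aligned}
f_{avg}(e\mid\psi)&=\mathbb E\big[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\Phi\sim\psi\big],\\
f_{avg}(\pi\mid\psi)&=\mathbb E\big[f(S\cup V(\pi,\Phi),\Phi)-f(S,\Phi)\mid\Phi\sim\psi\big],\\
\mathrm{opt}(\mathcal J\mid\psi)&=\max\{f_{avg}(\pi\mid\psi):\pi\text{ is }\mathcal J\text{-restricted}\}.
\end{aligned}
$$
As in the original model, these maxima are taken to be attained. For $T\subseteq V$, let $\pi^*_T$ maximize $f_{avg}$ among $\mathcal I^T_\emptyset$-restricted policies.

### 3.4. Policywise Submodularity and Sampling Gap

**Definition 1 (Policywise Submodularity).** The function $f$ is *policywise submodular* with respect to $p$ and $(V,\mathcal I)$ if
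$$\mathrm{opt}(\mathcal I^R_{S'}\mid\psi)\ \ge\ \mathrm{opt}(\mathcal I^R_{S'}\mid\psi')$$
whenever $\psi\subseteq\psi'$, $S'=\mathrm{dom}(\psi')\in\mathcal I$ and $R\subseteq V\setminus S'$.

**Definition 2 (Sampling Gap).** The *sampling gap at minimum rate $r$* is the supremum of
$$\frac{f_{avg}(\pi^*_V)}{\mathbb E_T[f_{avg}(\pi^*_T)]}$$
over all policywise submodular instances with $f(\emptyset)\ge0$, and all distributions of $T\subseteq V$ with $\Pr[e\in T]\ge r$ for every $e$. Ratios $0/0$ are ignored, and $x/0=\infty$ for $x>0$.

Tang and Yuan impose the condition $f(\emptyset)\ge0$ in their upper bound on the ratio (their Corollary 1). Section 4.2 shows that it is necessary.

## 4. Sampling Gaps for a Policywise Submodular Function

**Theorem 1 (Tang and Yuan 2022).** *For every $r\in[0,1]$, the sampling gap at minimum rate $r$ equals $1/r$.*

### 4.1. Upper Bound of $1/r$

Throughout this subsection, $f$ is policywise submodular. For a fixed set $T\subseteq V$ and a partial realization $\psi$ with domain $S\in\mathcal I$, let
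$$g_T(\psi)=\mathrm{opt}\big(\mathcal I^{T\setminus S}_S\mid\psi\big)$$
be the most that can still be gained from $T$ after $\psi$. Stopping at once is allowed, so $g_T\ge0$. Also, $g_T(\emptyset)=f_{avg}(\pi^*_T)-f(\emptyset)$.

**Lemma 1.** *Let $\psi$ have domain $S$, let $e\notin S$ satisfy $S'=S\cup\{e\}\in\mathcal I$, and put $\psi'=\psi\cup\{(e,\Phi(e))\}$. Then*
$$g_T(\psi)-\mathbb E[g_T(\psi')\mid\Phi\sim\psi]\ \ge\ \mathbf 1\{e\in T\}\,f_{avg}(e\mid\psi).$$

*Proof:* Write $\mathcal J=\mathcal I^{T\setminus S}_S$ and $\mathcal J'=\mathcal I^{T\setminus S'}_{S'}$.

If $e\in T$, select $e$ and then follow a policy attaining $\mathrm{opt}(\mathcal J'\mid\psi')$, stopping if the state of $e$ is impossible given $\psi$. This policy is $\mathcal J$-restricted, because $A\in\mathcal J'$ implies $A\cup\{e\}\in\mathcal J$. Its gain on top of $\psi$, namely $f_{avg}(e\mid\psi)+\mathbb E[g_T(\psi')\mid\Phi\sim\psi]$, is therefore at most $g_T(\psi)$.

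If $e\notin T$, then for every value of $\psi'$,
$$g_T(\psi)\ \ge\ \mathrm{opt}(\mathcal J'\mid\psi)\ \ge\ \mathrm{opt}(\mathcal J'\mid\psi')=g_T(\psi').$$
The first inequality holds because $\mathcal J'\subseteq\mathcal J$ by downward closure. The second is Definition 1. $\Box$

Now run $\pi^*_V$. For $0\le t\le n$, let $\Psi_t$ be the partial realization observed after $t$ steps; it stays constant once the policy stops. Define
$$\delta_t=f(\mathrm{dom}(\Psi_t),\Phi)-f(\mathrm{dom}(\Psi_{t-1}),\Phi),\qquad
w_e=\sum_{t=1}^n\mathbb E\big[\delta_t\,\mathbf 1\{\text{step }t\text{ selects }e\}\big].$$
The increments $\delta_t$ add up to the total gain of the run, so
$$\sum_{e\in V}w_e=f_{avg}(\pi^*_V)-f(\emptyset).\tag{1}$$

**Theorem 2.** *The weights $w_e$ are nonnegative, and every $T\subseteq V$ satisfies*
$$f_{avg}(\pi^*_T)\ \ge\ f(\emptyset)+\sum_{e\in T}w_e.\tag{2}$$

*Proof:* Condition on the event that $\Psi_{t-1}=\psi$ and step $t$ selects $e$. The policy has seen nothing of $\Phi$ beyond $\psi$, so $\Phi$ has law $p(\cdot\mid\psi)$ and $\delta_t$ has mean $f_{avg}(e\mid\psi)$. Apply Lemma 1 and average over $(\psi,e)$ to get
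$$\mathbb E[g_T(\Psi_{t-1})-g_T(\Psi_t)]\ \ge\ \mathbb E\big[\delta_t\,\mathbf 1\{\text{step }t\text{ selects an item of }T\}\big].$$
Runs that have stopped contribute zero to both sides. Summing over $t=1,\dots,n$ gives
$$g_T(\emptyset)-\mathbb E[g_T(\Psi_n)]\ \ge\ \sum_{e\in T}w_e,$$
and (2) follows because $g_T\ge0$.

Finally, (1) and (2) give $f_{avg}(\pi^*_V)\ge f_{avg}(\pi^*_{V\setminus\{e\}})\ge f_{avg}(\pi^*_V)-w_e$. Hence $w_e\ge0$. $\Box$

**Corollary 1.** *If $T$ is any random subset of $V$ with $\Pr[e\in T]\ge r$ for every $e$, then*
$$\mathbb E_T[f_{avg}(\pi^*_T)]\ \ge\ f(\emptyset)+\sum_{e\in V}\Pr[e\in T]\,w_e\ \ge\ (1-r)f(\emptyset)+r f_{avg}(\pi^*_V).$$

*Proof:* Take expectations in (2), then use $w_e\ge0$ and (1). $\Box$

Corollary 1 holds whatever the sign of $f(\emptyset)$, so it contains Theorem 2 of Tang and Yuan. When $f(\emptyset)\ge0$, its right side is at least $rf_{avg}(\pi^*_V)$. Thus the sampling gap is at most $1/r$.

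### 4.2. Lower Bound of $1/r$

We use the example of Tang and Yuan. There is one item $e$ with one possible state, and $\mathcal I=\{\emptyset,\{e\}\}$. The utility is $0$ on $\emptyset$ and $1$ on $\{e\}$.

To check Definition 1, note that its two sides coincide if $\psi=\psi'$. Otherwise $S'=\{e\}$ and $R=\emptyset$, so both sides are zero.

Let $T$ contain $e$ with probability $r$. Then $f_{avg}(\pi^*_V)=1$ and $\mathbb E_T[f_{avg}(\pi^*_T)]=r$. The sampling gap is therefore at least $1/r$, which completes the proof of Theorem 1. $\Box$

*Remark:* Let $0<r<1$, and change the utility of $\emptyset$ to $-c$, where $0<c<r/(1-r)$. The ratio becomes $1/(r-(1-r)c)>1/r$. So the condition $f(\emptyset)\ge0$ cannot be dropped from Definition 2.

## 5. Applications

Tang and Yuan establish policywise submodularity for pool-based active learning, for adaptive submodular utilities with independent states, and for adaptive viral marketing. The following consequences apply to all three.

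**Application 1: Approximate Policies.** Suppose $f(\emptyset)\ge0$, and for each $T$ we can find an $\mathcal I^T_\emptyset$-restricted policy of value at least $\alpha f_{avg}(\pi^*_T)$, where $\alpha>0$. By Corollary 1, its expected value over the sample is at least $\alpha r f_{avg}(\pi^*_V)$. This recovers the approximation guarantee of Tang and Yuan.

**Application 2: Arbitrary Deletions.** By (1) and (2), deleting any set $D$ of items lowers the optimal value by at most $\sum_{e\in D}w_e$. The same weights, read off from a single optimal policy, serve for all sets $D$.
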